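# On the sample size threshold of over-parameterized matrix sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuo, Kwon, Ho and Caramanis analyzed Factorized Gradient Descent (FGD) for recovering a $d\times d$ matrix of rank $r$ with a factor of width $k>r$. Their guarantee requires order $k\kappa^2d\log^3d$ samples, although order $rd$ samples determine the target among matrices of rank $r$. For Gaussian measurements and $k=o(d)$, we show that the requirement can be lowered to $(1+o(1))kd$ and no further. With $(1+\varepsilon)kd$ samples, FGD converges locally at their rate. With $(1-\varepsilon)kd$ noiseless samples, the initializations from which FGD recovers the target form a set of Lebesgue measure zero, and FGD has fixed points at every distance from the target. For every $k>r$ the threshold has order $kd$. Moreover, almost every run that does recover the target converges at rate exactly $1/t$, even in the signal directions.

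## 1 Introduction

Let $X^*\in\mathbb R^{d\times d}$ be positive semidefinite (PSD), with nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$ and condition number $\kappa=\sigma_1/\sigma_r$. We observe $y_i=\langle A_i,X^*\rangle+\epsilon_i$ for $i\le n$, where the noise has variance $\sigma^2$. When $r$ is unknown, one picks $k>r$ and runs FGD over $F\in\mathbb R^{d\times k}$:
$$F_{t+1}=F_t-\eta\nabla\mathcal L(F_t),\qquad \mathcal L(F)=\frac1{4n}\sum_{i=1}^n\big(y_i-\langle A_i,FF^\top\rangle\big)^2 .$$

Zhuo et al. [1] assume $\|F_0F_0^\top-X^*\|_2\le0.07\sigma_r$, $\eta=1/(100\sigma_1)$ and $n\gtrsim k\kappa^2d\log^3d\cdot\max(1,\sigma^2/\sigma_r^2)$. Their error bound decays like $1/(\eta t)$ until it reaches the noise level. In particular, recovery is exact when $\sigma=0$.

They contrast this with Li et al. [2], whose sample size does not grow with $k$ but whose guarantee holds only in a window of iterations. It is not clear whether this difference belongs to the proofs or to the algorithm. Fewer than $kd$ equations may admit wrong solutions, but the implicit bias of FGD might avoid them. We therefore ask:

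*How many samples does over-parameterized FGD need in order to converge to $X^*$? Can a good initialization make this number depend on $r$ instead of $k$?*

**Contribution.** For $k=o(d)$ the answer is $kd$, with leading constant one. Below this threshold FGD fails to recover $X^*$ from almost every initialization, however small or however close to the target. Above it, we prove local convergence with no $\kappa$ and no logarithms in the sample size. The main step shows that a successful run must, after rescaling by $\sqrt t$, converge to a second-order critical point of an explicit random quartic. We then show that this quartic has no such point below the threshold.

### 1.1 Related Work

**Works related to over-parameterized FGD.** From a small initialization, FGD reaches an error controlled by the initialization scale, with a sample size independent of $k$ [2, 3]. Guarantees of exact convergence, such as [1, 4], use at least order $kd$ samples. Known lower bounds concern the rate on the population loss. Xiong et al. [5] prove an $\Omega(1/t)$ error for small random initialization and large $k$, and Chen et al. [4] exhibit a trajectory with error $\Theta(1/t)$. Josz and Ouyang [6] compute the corresponding Kurdyka–Łojasiewicz exponent under restricted isometry.

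**Works related to recovery thresholds.** The closest work is by Martin, Biroli and Bach [7], who study gradient flow with $k$ and $r$ proportional to $d$. On numerical evidence, they conjecture that exact recovery starts at the smaller of an interpolation threshold and the dimension of the rank-$k$ matrices. We prove the analogue of the second branch for $k=o(d)$.

**Random quadratic systems.** Montanari and Subag [8] solve $d-O(\sqrt{d\log d})$ random homogeneous equations on the sphere by following negative curvature. The case $k=r+1$ of our Lemma 5(a) is close to their result, and we also look for negative curvature in the kernel of the Jacobian. For matrix factors, the argument of Boumal et al. [9] needs the number of equations to be below half the squared width. We use it for very large $k$.

### 1.2 Motivating Examples

The existence of wrong solutions does not decide the question. Take the target $0$, the factor $(a,b)^\top$, and a starting point near the origin.

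For the loss $\frac14(a^4+4a^2b^2)$, every point $(0,b)$ fits the data. Still, the sector $2b^2<a^2$ is invariant under gradient descent, and all of it converges to the target.

For the loss $\frac14(a^2-b^2)^2$, the smaller coordinate never shrinks. Only the two axes converge to the target.

The difference is that the first loss has a local minimum with positive value on the unit circle. We show that Gaussian sensing behaves like the second example almost up to the parameter count.

### 1.3 Organization

Section 2 states the results, and Section 3 derives them from five lemmas. Section 4 discusses their scope. The remaining proofs are in Appendices A–C. Appendix D lists the standard facts (F1)–(F6) that we use.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\mathbb S^\nu$ for the symmetric $\nu\times\nu$ matrices. The negative part of $G$ is $G_-\succeq0$. A *standard Gaussian* element of $\mathbb S^\nu$ has independent entries on and above the diagonal, of variance $1$ and $1/2$ respectively. Let
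$$\mathcal A(X)=n^{-1/2}(\langle A_i,X\rangle)_{i\le n},\qquad E=FF^\top-X^*,\qquad \mathcal M=\{F:E=0\},$$
and write $E_t$ for the error of $F_t$. The symmetric matrices of rank $j$ form a manifold of dimension $D_j=jd-\binom j2$. Put
$$N=d-r,\qquad p=k-r,\qquad m=n-D_r .$$
"With high probability" means with probability at least $1-Ce^{-cd}$. The constants $c,C$ are universal, except in Appendix A.

## 2 Main Result

Write $X^*=U\Sigma U^\top$ with $\Sigma\succ0$ and $[U\ V]$ orthogonal. As in [1], decompose $F_t=US_t+VT_t$.

**Assumption 1.** We have $1\le r\le d/2$, $r<k\le d$, $n>D_r$ and $0<\eta\le1/(20\sigma_1)$. The $A_i$ are standard Gaussian in $\mathbb S^d$, the $\epsilon_i$ are $N(0,\sigma^2)$, and all are independent.

This assumption is in force throughout. The design is sub-Gaussian in the sense of [1], and the step size of [1] is allowed. Our high-probability events do not depend on $\eta$ or $F_0$. For $\sigma=0$, define the *recovery set*
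$$\mathcal R_\eta=\big\{F_0\in\mathbb R^{d\times k}:\ \inf\nolimits_t\|E_t\|=0\big\}.$$

**Theorem 1 (Main result).** *Let $\sigma=0$ and $n\le kd\,(1-100\sqrt{k/d})$. With high probability the following hold.*

*(a) $\mathcal R_\eta$ has Lebesgue measure zero.*

*(b) From almost every point of some neighborhood of $\mathcal M$, FGD converges linearly to a point $F_\infty$ with $\mathcal L(F_\infty)=0$ and $F_\infty F_\infty^\top\ne X^*$.*

*(c) For every $\tau>0$, FGD has a fixed point $F$ with $\|FF^\top-X^*\|_2=\tau$.*

**Theorem 2 (Matching upper bound).** *Let $0<\varepsilon\le1$, $n\ge(1+\varepsilon)kd$ and $K=e^{C/\varepsilon}$. Suppose $\sigma\sqrt{kd/n}\le\sigma_r/K$. With high probability, every $F_0$ with $\|E_0\|\le\sigma_r/K$ satisfies*
$$\|E_t\|\le K\left(\frac{\sqrt k}{\eta t}+\sigma\sqrt{\frac{kd}n}\right)\quad\text{for all }t\ge1 .$$

**Theorem 3 (All widths).** *Let $\sigma=0$. With high probability the following hold.*

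*(a) If $m\le pN/4000$, and in particular if $n\le kd/8000$, then $\mathcal R_\eta$ is null.*

*(b) If $n\ge D_k$, then $\mathcal R_\eta$ contains a neighborhood of $\mathcal M$.*

*(c) Let $p\ge N/\sqrt2$. Then $\mathcal R_\eta$ is null if $m\le\frac{N(N+1)}4-N^{3/2}$, and contains a neighborhood of $\mathcal M$ if $m\ge\frac{N(N+1)}4+N^{3/2}$.*

*(d) For almost every $F_0\in\mathcal R_\eta$, each of $t(S_tS_t^\top-\Sigma)$, $tS_tT_t^\top$ and $tT_tT_t^\top$ converges to a nonzero matrix.*

We make three remarks.

*(1) The factor $kd$ in [1] cannot be improved.* With $\tau=0.07\sigma_r$, Theorem 1(c) gives an initialization admitted by [1] whose error never decreases. Theorem 1(a) shows that failure is also typical. It covers every initialization that has a density conditionally on the data. Examples are Gaussian initialization at any scale, and spectral initialization with an arbitrarily small Gaussian perturbation.

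*(2) One extra column changes the sample complexity.* For fixed $r$ and $k=r+1$, the transition is at $(r+1)d$, in a window of width $O(\sqrt d)$. Each further column costs another $d$ samples.

*(3) FGD is either slow or wrong.* Almost every run that starts near $\mathcal M$ converges either linearly to a wrong matrix or to $X^*$ at rate exactly $1/t$. Zhuo et al. observed that the signal blocks converge linearly in the population dynamics but only sublinearly in their finite-sample bounds and simulations. Theorem 3(d) proves this discrepancy for every finite $n$.

## 3 Proof of the main result

In this section $\sigma=0$. We first remove the directions in which FGD converges quickly. This is in the spirit of the decomposition in [1] and the ravines of [10].

### 3.1 Dynamical analysis

Let $\mathbb T=\{X\in\mathbb S^d:V^\top XV=0\}$, which has dimension $D_r$. Almost surely $\mathcal A$ is injective on $\mathbb T$, so $\mathbb Y=\mathcal A(\mathbb T)^\perp$ has dimension $m$. Define linear maps $\mathcal B:\mathbb S^N\to\mathbb Y$ and $\Pi:\mathbb S^N\to\mathbb T$ by
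$$\mathcal A(VMV^\top)=\mathcal B(M)-\mathcal A(\Pi M).$$
For $w\in\mathbb Y$ we have $\mathcal A^*w\perp\mathbb T$, and therefore
$$\mathcal A^*(w)=V\mathcal B^*(w)V^\top.\tag{1}$$
Given $\mathcal A|_{\mathbb T}$, the map $\sqrt n\,\mathcal B$ is standard Gaussian and independent of $\Pi$, and $\Pi M$ has a density on $\mathbb T$ for each $M\ne0$.

Call the design *regular* if:

- **(R1)** $\mathcal A$ is injective on $\mathbb T$ and has norm at most $3$ there.
- **(R2)** If $\mathcal L(F)=0$ and $F\notin\mathcal M$, then $w\mapsto\mathcal A^*(w)F$ is injective.
- **(R3)** If $0\ne W\in\mathbb R^{N\times p}$ and $\mathcal B(WW^\top)=0$, then $w\mapsto\mathcal B^*(w)W$ is injective on $\mathbb Y$.

Property (R1) holds with high probability by (F5), since $n>D_r\ge d$. The maps $(F,\mathcal A)\mapsto\mathcal A(E)$ and $(W,\mathcal B)\mapsto\mathcal B(WW^\top)$ are submersions where $E\ne0$ and $W\ne0$. Hence (R2) and (R3) hold almost surely by (F6).

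On $\mathbb R^{N\times p}$ define
$$Q(W)=\tfrac14\|\mathcal B(WW^\top)\|^2,\qquad h(W)=Q(W)-\tfrac12\|W\|^2 .$$
A *second-order critical point* of $h$ satisfies $\nabla h=0$ and $\nabla^2h\succeq0$.

**Lemma 1 (Local behavior).** *Let the design be regular. From a neighborhood of $\mathcal M$, FGD converges to a zero of $\mathcal L$, along a path whose length tends to $0$ as $F_0$ approaches $\mathcal M$. If the limit is not in $\mathcal M$, convergence is linear. If $Q$ vanishes only at $0$, then $\mathcal R_\eta$ contains a neighborhood of $\mathcal M$.*

**Lemma 2 (Reduction).** *Let the design be regular. For almost every $F_0\in\mathcal R_\eta$ there is a second-order critical point $\bar W\neq0$ of $h$ such that*
$$2\eta t\,E_t\to\Pi(\bar W\bar W^\top)+V\bar W\bar W^\top V^\top .$$
*In particular, if $h$ has no second-order critical point, then $\mathcal R_\eta$ is null.*

Both lemmas are proved in Appendix A.

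### 3.2 Landscape analysis

With $w=\mathcal B(WW^\top)$, the conditions for a second-order critical point of $h$ read
$$\mathcal B^*(w)W=W,\qquad \langle Z,\mathcal B^*(w)Z\rangle+\tfrac12\|\mathcal B(WZ^\top+ZW^\top)\|^2\ge\|Z\|^2\quad\text{for all }Z.\tag{2}$$
So the form $\langle Z,\mathcal B^*(w)Z\rangle$ must be nonnegative on a subspace of codimension at most $m$. For a fixed subspace and a Gaussian matrix, this is very unlikely.

**Lemma 3.** *Let $G$ be standard Gaussian in $\mathbb S^\nu$, and let $\mathcal K\subset\mathbb R^{\nu\times j}$ be a subspace of dimension $q\ge4j^2$. Then*
$$\mathbb P\big(\langle Z,GZ\rangle\ge0\text{ for all }Z\in\mathcal K\big)\le\exp\big(-q^2/(768j^2)\big).$$

Critical points depend on the design, so we need a union bound over them. The next lemma is a form of the Kac–Rice formula in which no determinant has to be computed.

**Lemma 4.** *Let $\mathcal X$ be a manifold of dimension $D$. Let $(\mathcal N_\chi)_{\chi\in\mathcal X}$ be a smooth family of codimension-$D$ subspaces of a Euclidean space, and let $b$ be standard Gaussian in that space. Then $\mathcal Z=\{\chi:b\in\mathcal N_\chi\}$ is almost surely discrete. If the sets $\mathcal E_\chi\subset\mathcal N_\chi$ are jointly Borel and have standard Gaussian measure at most $\omega$ in $\mathcal N_\chi$, then*
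$$\mathbb P(b\in\mathcal E_\chi\text{ for some }\chi)\le3^D\sqrt\omega\ \mathbb E|\mathcal Z| .$$

In our applications $|\mathcal Z|$ has a deterministic algebraic bound. This leads to the following result.

**Lemma 5.** *With high probability $h$ has no second-order critical point in each of these cases:*

*(a) $m\le pN-100p\sqrt{pN}$;*

*(b) $m\le pN/4000$;*

*(c) $p\ge N/\sqrt2$ and $m\le N(N+1)/4-N^{3/2}$.*

*For every $m$, almost surely $WW^\top$ takes only countably many values on the critical points of $h$.*

Lemmas 3–5 are proved in Appendix B.

### 3.3 Proof of the theorems

**Theorem 1.** We have $kd-D_r-pN=\binom r2+pr\le rk$, and $100k\sqrt{kd}\ge100p\sqrt{pN}+rk$. So the hypothesis implies case (a) of Lemma 5. Lemma 2 gives part (a), and Lemma 1 then gives part (b). Part (c) is a second application of Lemma 4, given in Appendix B.4.

**Theorem 2** is proved in Appendix C.

**Theorem 3.** Part (a) and the first half of (c) follow from Lemmas 2 and 5. For the special case in (a), note that $D_r+pN\ge D_k\ge kd/2$.

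For (b), suppose $Q(W)=0$ with $W\ne0$. The space $\{WZ^\top+ZW^\top\}$ has dimension at most $pN-\binom p2=D_k-D_r$. By (R3), $\mathcal B$ maps it onto $\mathbb Y$, and $WW^\top$ is in the kernel. Hence $n<D_k$. For $n\ge D_k$ the function $Q$ therefore vanishes only at $0$, and Lemma 1 applies. The second half of (c) also follows from Lemma 1, after applying (F2) to $\ker\mathcal B$.

For (d), condition on $\mathcal A|_{\mathbb T}$ and $\mathcal B$. By Lemma 5 there are countably many candidates for $M=\bar W\bar W^\top\ne0$ in Lemma 2. Each $\Pi M$ has a density on $\mathbb T$. So almost surely all the blocks $U^\top(\Pi M)U$ and $U^\top(\Pi M)V$ are nonzero. ∎

## 4 Discussion

We have located the sample size at which over-parameterized FGD begins to recover its target. We close with three questions about the scope of this result.

**Does this contradict implicit regularization?** No. Theorem 1(a) says that almost every run has a positive error floor, and it does not bound the size of that floor. By [2, 3], a smaller initialization makes the floor smaller. Below $kd$ samples, running longer cannot remove it.

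**How general is the threshold?** We treat Gaussian measurements, constant stable step sizes and no regularization. One design suffices to limit the theorem of [1], but other designs can behave differently. PSD measurements, for instance, control the trace and allow sample sizes independent of $k$ [11]. Also, the ball in Theorem 2 is a Frobenius ball, smaller than the spectral ball of [1].

**What happens when $k$ is proportional to $d$?** Theorem 3 gives the order of the threshold, and gives its constant when $p\ge N/\sqrt2$. The constant for smaller proportional widths remains open, as does the conjecture of [7].

## A Proofs for the dynamical analysis

In this appendix the design is fixed and regular. Constants may depend on it, on $X^*$ and on $\eta$. With $R=\mathcal A^*\mathcal A(E)$,
$$\nabla\mathcal L(F)=RF,\qquad\nabla^2\mathcal L(F)[Z,Z]=\langle Z,RZ\rangle+\tfrac12\|\mathcal A(FZ^\top+ZF^\top)\|^2.\tag{3}$$

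### A.1 A normal form

Use the basis $[U\ V]$. For small $x\in\mathbb T$ with blocks $x_{11},x_{21}$, and for $W\in\mathbb R^{N\times p}$, put
$$F(x,W)=\begin{pmatrix}(\Sigma+x_{11})^{1/2}&0\\x_{21}(\Sigma+x_{11})^{-1/2}&W\end{pmatrix}.$$
Its error is
$$E=x+V\big(WW^\top+x_{21}(\Sigma+x_{11})^{-1}x_{21}^\top\big)V^\top.\tag{4}$$

Every $F=US+VT$ with $\operatorname{rank}S=r$ has this form up to a right orthogonal factor, and FGD commutes with such factors. Explicitly, $x_{11}=SS^\top-\Sigma$, $x_{21}=TS^\top$ and $W=TO(S)$, where $O(S)$ is an orthonormal basis of $\ker S$. For a smooth local choice of $O(S)$, the map $F\mapsto(x,W)$ is a submersion. Indeed, $S\mapsto SS^\top$ is one, and $T\mapsto(TS^\top,TO(S))$ is bijective.

Let $\rho=\|W\|$ and $e=\|x\|+\rho^2$, so that $R=O(e)$. Write $(I-\eta R)F(x,W)$ in blocks as $\begin{pmatrix}S_1&S_2\\T_1&T_2\end{pmatrix}$. Then $T_1=O(e)$, $T_2=W-\eta R_{22}W$ and $J:=S_1^{-1}S_2=O(e\rho)$. Using the kernel basis $\binom{-J}{I}(I+J^\top J)^{-1/2}$, one step of FGD becomes the analytic map
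$$x_+=x-\eta(RX^*+X^*R)+O(e^2),$$
$$W_+=(T_2-T_1J)(I+J^\top J)^{-1/2}=W-\eta R_{22}W+O(e^2\rho).$$

Now set $z=x-\Pi(WW^\top)$ and $|z|=\|\mathcal Az\|$. By (4) and (1),
$$\mathcal A(E)=\mathcal Az+\mathcal B(WW^\top)+O(e^2),\qquad R=\mathcal A^*\mathcal Az+V\mathcal B^*\mathcal B(WW^\top)V^\top+O(e^2).\tag{5}$$
We have $V^\top X^*=0$ and $W_+W_+^\top-WW^\top=O(e^2)$. So the step is a map $\Psi$ of the form
$$z_+=\Lambda z+f(z,W),\qquad W_+=W-\eta\nabla Q(W)+g(z,W),\tag{6}$$
with $f=O(|z|^2+\rho^4)$ and $g=O(|z|\rho+\rho^5)$.

Here $\Lambda=I-\eta\mathcal JP_{\mathbb T}\mathcal A^*\mathcal A$, where $P_{\mathbb T}$ is the orthogonal projection and $\mathcal J(Y)=YX^*+X^*Y$. On $\mathbb T$, the operator $\mathcal J$ is self-adjoint with spectrum in $[\sigma_r,2\sigma_1]$. Hence $\Lambda$ is self-adjoint for the norm $|\cdot|$. By (R1), its spectrum lies in $[0.1,\theta]$ for some $\theta<1$.

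Thus $\Psi$ is a diffeomorphism near the origin, and we restrict it to such a neighborhood. Since $f$ and $g$ are analytic,
$$\partial_zf=o(1),\quad\partial_Wf=O(|z|+\rho^3),\quad\partial_zg=O(\rho),\quad\partial_Wg=O(|z|+\rho^4).\tag{7}$$

### A.2 Proof of Lemma 1

We use the standard length argument [12]. By (3) and (R1), $\|\nabla^2\mathcal L\|_2\le18\sigma_1$ on the compact set $\mathcal M$. Near $\mathcal M$, each step therefore lowers $\mathcal L$ by at least $\frac\eta2\|\nabla\mathcal L\|^2$. If also $\|\nabla\mathcal L(F_t)\|\ge a\mathcal L(F_t)^\beta$, concavity gives
$$\|F_{t+1}-F_t\|\le\frac{2}{a(1-\beta)}\Big(\mathcal L(F_t)^{1-\beta}-\mathcal L(F_{t+1})^{1-\beta}\Big).\tag{8}$$
By (F1) such an inequality holds near $\mathcal M$. Summing (8) inductively shows that a run starting close enough stays there and has length $O(\mathcal L(F_0)^{1-\beta})$. Its limit is critical, so it has zero loss by the same gradient inequality.

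If the limit is not in $\mathcal M$, then (R2) gives the inequality with $\beta=1/2$ near the limit. The loss then decays geometrically, and by (8) so does the distance to the limit.

Finally, suppose $Q$ vanishes only at $0$. Since $\mathcal Az\perp\mathcal B(WW^\top)$, equation (5) gives $\|\mathcal A(E)\|\ge c(|z|+\rho^2)$ near $\mathcal M$. So all nearby zeros of $\mathcal L$ lie in $\mathcal M$. ∎

### A.3 Proof of Lemma 2

By Lemma 1, $E_t\to0$ for every $F_0\in\mathcal R_\eta$. A tail of the run is thus represented by an orbit $(z_t,W_t)\to0$ of $\Psi$. Near the origin, $W_+=0$ only if $W=0$. We first study orbits with $W_t\neq0$. Write $s_t=\rho_t^2$ and $\Theta_t=W_t/\rho_t$.

**Step 1: the variable $z$ is negligible.** By (6), $\rho_{t+1}/\rho_t\to1$ and $|z_{t+1}|\le(\theta+o(1))|z_t|+C\rho_t^4$. Hence $|z_t|=O(\rho_t^4)$. Let $G_t$ be the spherical gradient of $Q$ at $\Theta_t$. Since $\langle\Theta,\nabla Q(\Theta)\rangle=4Q(\Theta)$,
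$$\Theta_{t+1}=\Theta_t-\eta s_tG_t+O(s_t^2),\qquad s_{t+1}^{-1}-s_t^{-1}=8\eta Q(\Theta_t)+O(s_t).\tag{9}$$

**Step 2: $\liminf Q(\Theta_t)>0$.** Otherwise $\Theta_t\to\bar\Theta$ along a subsequence, with $Q(\bar\Theta)=0$. Let $\bar F=[U\Sigma^{1/2},V\bar\Theta]$. If $\mathcal A^*(w)\bar F=0$, the first block gives $w\in\mathbb Y$. Then (1) and (R3) give $w=0$. So there are $a,\delta>0$ such that every $F$ within $2\delta$ of $\bar F$ has rank above $r$ and satisfies $\|\mathcal A^*(w)F\|\ge a\|w\|$ for all $w$.

Take $t$ large in the subsequence, and consider the closed ball of radius $\delta\rho_t$ around $F(x_t,W_t)$. Dividing the last $p$ columns by $\rho_t$ maps this ball to within $2\delta$ of $\bar F$. So the ball is disjoint from $\mathcal M$, and $\|\nabla\mathcal L\|\ge2a\rho_t\mathcal L^{1/2}$ on it.

At the center, $\mathcal L^{1/2}=o(\rho_t^2)$ by (5). By (8) with $\beta=1/2$, the run from the center has length $o(\rho_t)$ and never leaves the ball. This contradicts $E_t\to0$.

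**Step 3: $\Theta_t$ converges.** By Step 2 and (9), $s_t\asymp1/t$ and $s_t^2-s_{t+1}^2\ge cs_t^3$ for large $t$. Taylor expansion on the sphere gives
$$Q(\Theta_{t+1})\le Q(\Theta_t)-\tfrac\eta2s_t\|G_t\|^2+Cs_t^3 .$$
For a large constant $C'$, the sequence $\phi_t=Q(\Theta_t)+C's_t^2$ therefore eventually satisfies
$$\phi_t-\phi_{t+1}\ge cs_t(\|G_t\|+s_t)^2.\tag{10}$$
Let $\phi_\infty$ be its limit. Apply (F1) to the level set $\{Q=\phi_\infty\}$ of the sphere. Since $2\beta\ge1$, we get $(\phi_t-\phi_\infty)^\beta\le C(\|G_t\|+s_t)$. With (9), (10) and concavity,
$$\|\Theta_{t+1}-\Theta_t\|\le Cs_t(\|G_t\|+s_t)\le C\big[(\phi_t-\phi_\infty)^{1-\beta}-(\phi_{t+1}-\phi_\infty)^{1-\beta}\big].$$
So $\Theta_t$ has a limit $\bar\Theta$. It is critical on the sphere, by (10) and $\sum s_t=\infty$. Thus $\nabla Q(\bar\Theta)=\mu\bar\Theta$ with $\mu=4Q(\bar\Theta)>0$. By (9), $2\eta ts_t\to1/\mu$. Therefore
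$$\sqrt{2\eta t}\,W_t\to\bar W:=\bar\Theta/\sqrt\mu,\qquad\nabla h(\bar W)=0 .$$
Together with (4) and Step 1, this gives the stated limit of $2\eta tE_t$.

**Step 4: saddles attract a null set.** Generic avoidance of strict saddles is well known [13]. Here it is needed at a degenerate minimum of $\mathcal L$, where the saddle appears only after rescaling. We give a direct invariant cone argument.

Let $\bar W\ne0$ be a critical point of $h$ that is not second-order. Then $H=\nabla^2Q(\bar W)$ has least eigenvalue $\lambda<1$. Let $P$ project onto its eigenspace. There is a next eigenvalue $\lambda'>\lambda$, because $H\bar W=3\bar W$. Fix $\gamma>0$ with $\lambda+\gamma<\min(1,\lambda'-\gamma)$. Define the convex sets
$$\Omega_t=\big\{(z,W):|z|\le t^{-3/2},\ \|\sqrt{2\eta t}\,W-\bar W\|\le\delta\big\}.$$
Let $\Gamma_{t_0}$ be the closed set of points whose orbit, started at time $t_0$, lies in $\Omega_t$ for all $t\ge t_0$. We claim that for small $\delta$ and all large $t_0$, this set is null.

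Consider the difference of two such orbits. By (6), (7) and the mean value theorem on $\Omega_t$,
$$|\Delta z_{t+1}|\le(\theta+o(1))|\Delta z_t|+Ct^{-3/2}\|\Delta W_t\|,$$
$$\Big\|\Delta W_{t+1}-\Big(I-\frac H{2t}\Big)\Delta W_t\Big\|\le C\Big(\frac\delta t+t^{-3/2}\Big)\|\Delta W_t\|+Ct^{-1/2}|\Delta z_t| .$$
Put $u_t=\|P\Delta W_t\|$, and suppose that
$$\|(I-P)\Delta W_t\|\le u_t,\qquad|\Delta z_t|\le u_t/t.\tag{11}$$
For small $\delta$ and large $t$, the right side of the bound on $\Delta W_{t+1}$ is at most $\gamma u_t/(2t)$. Hence
$$u_{t+1}\ge\Big(1-\frac{\lambda+\gamma}{2t}\Big)u_t,\qquad\|(I-P)\Delta W_{t+1}\|\le\Big(1-\frac{\lambda'-\gamma}{2t}\Big)u_t\le u_{t+1}.$$
Also $|\Delta z_{t+1}|\le(\theta+o(1))u_t/t\le u_{t+1}/(t+1)$. So (11) persists.

If (11) holds at $t_0$ with $u_{t_0}>0$, it follows that $u_t\ge ct^{-(\lambda+\gamma)/2}$. This contradicts $u_t\le2\delta/\sqrt{2\eta t}$. Thus $\Gamma_{t_0}$ meets each translate of $\{0\}\times\operatorname{range}P$ at most once. It is null by Fubini's theorem.

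**Conclusion.** Countably many of the open balls $B(\bar W,\delta)$ cover all the saddles in Step 4. An orbit whose rescaled limit lies in such a ball enters one of the corresponding sets $\Gamma_{t_0}$, because $|z_t|=O(t^{-2})$. Since $\Psi$ is a diffeomorphism, the starting points of these orbits form a null set. We add to it the null set $\{W=0\}$.

The preimage of this set under the local submersions $F\mapsto(z,W)$ is null. The FGD map is polynomial, and its Jacobian is invertible on $\mathcal M$, hence almost everywhere. So preimages of null sets under all its iterates are null. Every other $F_0\in\mathcal R_\eta$ has the stated limit. ∎

## B Proofs for the landscape analysis

### B.1 Proof of Lemma 3

Let $M$ be the $q\times q$ matrix of the form in an orthonormal basis $(Z_a)$ of $\mathcal K$. We first balance its variance by solving a matrix Dyson equation (compare [14]). Set $s=q/(8j)$. The function
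$$\log\det Y-\operatorname{tr}Y-\tfrac1{2s}\mathbb E\operatorname{tr}(YMYM)$$
attains its maximum over $Y\succ0$, since $\operatorname{tr}(YMYM)\ge0$. At a maximizer, $Y^{-1}=I+s^{-1}\mathbb E[MYM]$. So $\tilde M=Y^{1/2}MY^{1/2}$ satisfies
$$\mathbb E\tilde M^2=s(I-Y),\qquad0\prec Y\preceq I.$$

Choose the basis so that $Y=\operatorname{diag}(y_a)$, and let $y=\operatorname{tr}Y$. We have $\mathbb EM_{ab}^2\ge\frac12(\|Z_aZ_b^\top\|^2-\|Z_b^\top Z_a\|^2)$. Bessel's inequality gives $\sum_ay_aZ_aZ_a^\top\preceq jI$. Therefore
$$s(q-y)=\mathbb E\|\tilde M\|^2\ge\tfrac12\Big\|\sum_ay_aZ_a^\top Z_a\Big\|^2-\tfrac12\Big\|\sum_ay_aZ_aZ_a^\top\Big\|^2\ge\tfrac12\Big(\frac{y^2}j-jy\Big).$$
If $y>q/2\ge2j^2$, the right side would exceed $q^2/(16j)$, while the left side would be smaller than this. Hence $q-y\ge q/2$.

Write $\tilde M=\sum_ig_iC_i$ with independent standard normal $g_i$ and symmetric $C_i$. Wick's formula and $\operatorname{tr}(C_iC_l)^2\le\operatorname{tr}C_i^2C_l^2$ give
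$$\mathbb E\operatorname{tr}\tilde M^4\le3\operatorname{tr}(\mathbb E\tilde M^2)^2\le3s^2(q-y).$$
By symmetry and Hölder's inequality,
$$\mathbb E\operatorname{tr}\tilde M_-\ge\frac{(\mathbb E\operatorname{tr}\tilde M^2)^{3/2}}{2(\mathbb E\operatorname{tr}\tilde M^4)^{1/2}}\ge\frac q4\sqrt{\frac s3}.\tag{12}$$
Since $\|\tilde M\|\le\sqrt j\,\|G\|$, the function $G\mapsto\operatorname{tr}\tilde M_-$ is $\sqrt{qj}$-Lipschitz. It vanishes when $M\succeq0$. By (F5), that event has probability at most $\exp(-qs/(96j))=\exp(-q^2/(768j^2))$. ∎

### B.2 Proof of Lemma 4

The manifold $\{(\chi,b):b\in\mathcal N_\chi\}$ has the same dimension as the ambient space. By Sard's theorem, almost every $b$ is a regular value of the projection. So $\mathcal Z$ is almost surely discrete.

In a chart of $\mathcal X$, choose a smooth family of linear isometries $\iota_\chi$ onto $\mathcal N_\chi$. The Jacobian determinant $J_\chi(u)$ of $(\chi,u)\mapsto\iota_\chi u$ is a polynomial in $u$ of degree at most $D$. Indeed, $D$ columns are linear in $u$, and the others do not depend on $u$. For a Borel set $B$ in the chart, the area formula gives
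$$\mathbb E\,\#\{\chi\in B:b\in\mathcal E_\chi\}=(2\pi)^{-D/2}\int_B\mathbb E_u\big[|J_\chi(u)|\,\mathbf 1\{\iota_\chi u\in\mathcal E_\chi\}\big]\,d\chi ,$$
where $u$ is standard Gaussian. By Cauchy–Schwarz and (F4), the integrand is at most $3^D\sqrt\omega\,\mathbb E_u|J_\chi(u)|$. The same formula with $\mathcal E_\chi=\mathcal N_\chi$ then bounds the right side by $3^D\sqrt\omega\,\mathbb E|\mathcal Z\cap B|$. Sum over a countable partition of $\mathcal X$. ∎

### B.3 Proof of Lemma 5

**A bound used twice.** Identify linear maps $b:\mathbb S^\nu\to\mathbb R^\ell$ with $\mathbb R^\ell\otimes\mathbb S^\nu$, and assume $\ell\le j\nu-100j\sqrt{j\nu}$. Let $\chi=(X,v)$, where $v$ is a unit vector and $X=FF^\top$ with $F\in\mathbb R^{\nu\times j}$.

Suppose there is a subspace $L\subset\ker X$ with $\dim L\ge\nu-2j$ such that $\mathcal N_\chi$ contains $v\otimes G$ for every symmetric $G$ supported on $L$. Define
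$$\mathcal E_\chi=\big\{b\in\mathcal N_\chi:\ \langle Z,b^*(v)Z\rangle\ge0\text{ whenever }b(FZ^\top+ZF^\top)=0\big\}.\tag{13}$$
This set does not depend on the choice of $F$. In both applications it is jointly semialgebraic, hence Borel.

A standard Gaussian element of $\mathcal N_\chi$ splits orthogonally as $v\otimes G+b'$, where $G$ is standard Gaussian on $L$ and independent of $b'$. Since $GF=0$, the constraint in (13) depends only on $b'$. Its solutions $Z$ with columns in $L$ form a space of dimension at least
$$j(\nu-2j)-\ell\ge98j\sqrt{j\nu}.$$
On this space $\langle Z,b^*(v)Z\rangle=\langle Z,GZ\rangle$. Lemma 3, applied given $b'$, yields $\omega\le e^{-12j\nu}$. If in addition $D\le j\nu+\ell-1$ and $|\mathcal Z|\le3^{j\nu+\ell+1}$ almost surely, Lemma 4 gives
$$\mathbb P(b\in\mathcal E_\chi\text{ for some }\chi)\le3^{4j\nu}e^{-6j\nu}\le e^{-j\nu}.\tag{14}$$
These events are invariant under positive scaling of $b$, so the factor $n^{-1/2}$ plays no role.

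**Countability.** Let $1\le j\le p$. Let $\mathcal X_j$ consist of the pairs $(M,v)$, where $M\in\mathbb S^N$ is PSD of rank $j$ and trace one, and $v\in\mathbb Y$ is a unit vector. Let $\mathcal N_\chi$ be the orthogonal complement of
$$\{\dot v\otimes M+v\otimes\dot M:\ (\dot M,\dot v)\text{ tangent to }\mathcal X_j\text{ at }\chi\}.$$
Since $\dot v\perp v$, its codimension is $\dim\mathcal X_j$. If $M=\Theta\Theta^\top$, the tangent vectors $\dot M$ are $\Theta Z^\top+Z\Theta^\top$ with $Z\perp\Theta$. So $\mathcal B\in\mathcal N_\chi$ exactly when, for some $\mu$,
$$\mathcal B(\Theta\Theta^\top)=\mu v,\qquad\mathcal B^*(v)\Theta=\mu\Theta,\qquad\|\Theta\|^2=\|v\|^2=1.\tag{15}$$
A nonzero critical point $W$ of $h$ has $w\ne0$. It solves (15) with $\Theta=W/\|W\|$ and $v=w/\|w\|$, and $\|W\|=1/\mu$ is then determined. Each $\mathcal Z$ is discrete by Lemma 4, which proves countability.

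**Rank-deficient points.** Suppose $W$ satisfies (2) and $Wa=0$ for a unit vector $a$. Taking $Z=ua^\top$ for arbitrary $u$ gives $\mathcal B^*(w)\succeq I$. In cases (a) and (c) this is excluded with high probability by (F2), applied to the range of $\mathcal B^*$. For (a), note that the hypothesis forces $N\ge10^4p$ and $m\le N^2/10^4$.

**Case (a).** Take $j=p$. The system (15) is quadratic in $pN+m+1$ variables. Full rank is an open condition and $\mathcal Z$ is discrete. So the solutions lying over one point of $\mathcal Z$ form an open and closed subset of all solutions. By (F3), $|\mathcal Z|\le3^{pN+m+1}$.

A rank-$p$ solution of (2) puts $\mathcal B$ in a set $\mathcal E_\chi$. Apply (14) with $(\nu,j,\ell)=(N,p,m)$ and $L=\ker M$.

**Case (b).** Let $b=\sqrt n\,\mathcal B$. For a fixed unit vector $v$, the matrix $G=b^*(v)$ is standard Gaussian, with $\mathbb EG^2=\frac{N+1}2I$. The argument for (12) gives $\mathbb E\operatorname{tr}G_-\ge N^{3/2}/5$. By (F5), $\operatorname{tr}G_-\ge N^{3/2}/10$ except with probability $e^{-N^2/200}$. Also $b$ has operator norm at most $3N$, except with probability $e^{-N^2/2}$.

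Take a union bound over a $\frac1{60}$-net of the sphere, of size at most $121^m\le e^{N^2/800}$. With high probability, $\operatorname{tr}b^*(v)_-\ge N^{3/2}/20$ for every unit $v$. By Cauchy–Schwarz, every $b^*(v)$ then has at least $N/3600$ negative eigenvalues.

A solution of (2) has $W\neq0$, and hence $w\ne0$. The matrices $Z$ with columns in the negative eigenspace of $\mathcal B^*(w)$ form a space of dimension at least $pN/3600>m$. Some nonzero $Z$ in this space satisfies $\mathcal B(WZ^\top+ZW^\top)=0$. This contradicts (2).

**Case (c).** We argue as in [9]. At a critical point of rank $p$, the matrix $\mathcal B^*(w)-I$ has corank at least $p$. Such matrices form finitely many manifolds of codimension at least $\binom{p+1}2>m$. The map $(w,\mathcal B)\mapsto\mathcal B^*(w)-I$ is a submersion for $w\ne0$. By (F6), almost surely no $w\neq 0$ is mapped into these manifolds. ∎

### B.4 Proof of Theorem 1(c)

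Work on the event that the design is regular and parts (a) and (b) hold. Suppose that, for some $\tau>0$, no zero of $\mathcal L$ has $\|E\|_2=\tau$. Let $F$ maximize $\|V^\top F\|^2$ over the compact set $\{\mathcal L=0,\ \|E\|_2\le\tau\}$. Then $F$ is a local maximizer on $\{\mathcal L=0\}$.

By part (b) and Lemma 1, there are zeros of $\mathcal L$ outside $\mathcal M$ and arbitrarily close to it. By (R1), a zero with $V^\top F=0$ lies in $\mathcal M$. So the maximizer has $V^\top F\ne0$, and by (R2) the constraints are regular there. The first- and second-order conditions give $w\neq0$ with
$$\mathcal A^*(w)F=VV^\top F,\qquad\langle Z,\mathcal A^*(w)Z\rangle\ge\|V^\top Z\|^2\ \text{ whenever }\mathcal A(FZ^\top+ZF^\top)=0.\tag{16}$$
It remains to show that, with high probability, no zero of $\mathcal L$ satisfies (16). This statement does not involve $\tau$.

If $\operatorname{rank}F<k$, then $\mathcal A^*(w)\succeq VV^\top$, as in B.3. This is excluded by (F2), since $d\ge10^4$ and $n\le d^2/10^4$.

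For rank $k$, let $\mathcal X$ consist of the pairs $(X,v)$, where $X$ is PSD of rank $k$ and $v\in\mathbb R^n$ is a unit vector. Let $\mathcal N_\chi$ be the orthogonal complement of
$$\mathbb R^n\otimes(X-X^*)\ +\ v\otimes\{\dot X\text{ tangent at }X:\ \langle VV^\top,\dot X\rangle=0\}.$$
Since $k>r$, we have $\langle VV^\top,X-X^*\rangle=\langle VV^\top,X\rangle>0$. So the sum is direct and has dimension $n+D_k-1=\dim\mathcal X$. With $X=FF^\top$, the condition $\mathcal A\in\mathcal N_\chi$ says that, for some $\mu$,
$$\mathcal A(FF^\top-X^*)=0,\qquad\mathcal A^*(v)F=\mu VV^\top F,\qquad\|v\|^2=1 .$$
This system is quadratic in $kd+n+1$ variables. Hence $|\mathcal Z|\le3^{kd+n+1}$, exactly as in case (a) of B.3.

A rank-$k$ zero of $\mathcal L$ satisfying (16) puts $\mathcal A$ in $\mathcal E_\chi$, with $v=w/\|w\|$. Apply (14) with $(\nu,j,\ell)=(d,k,n)$ and $L=\ker X\cap\ker X^*$. ∎

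## C Proof of Theorem 2

The proof combines a small-ball estimate with a gradient dominance argument of a familiar kind (compare [6, 15]). Let $\xi=n^{-1/2}(\epsilon_i)_i$, so that $\mathcal L=\frac14\|\mathcal AE-\xi\|^2$. Formula (3) holds with $R=\mathcal A^*(\mathcal AE-\xi)$.

**Design bounds.** By (F5), with high probability (R1) holds and every $Y\in\mathbb S^d$ of rank at most $2k$ satisfies
$$\|\mathcal AY\|\le B\|Y\|,\qquad|\langle\xi,\mathcal AY\rangle|\le\zeta\|Y\|,\qquad\zeta=C\sigma\sqrt{kd/n}.$$
Here $B\ge1$ is universal.

Let $\mathcal C=\{x+VWW^\top V^\top:x\in\mathbb T,\ W\in\mathbb R^{N\times p}\}$. Cover $x$, the eigenvalues of $WW^\top$ and its eigenvectors separately, as in [16, Lemma 3.1]. This gives a $\delta$-net of the unit sphere of $\mathcal C$ of size at most $(C/\delta)^{D_r+pN+p}\le(C/\delta)^{kd}$.

For a unit $Y$, the chi-squared tail gives $\mathbb P(\|\mathcal AY\|\le u)\le(2u)^n$. So some net point has $\|\mathcal AY\|\le3B\delta$ with probability at most $C^n\delta^{n-kd}$. For $\delta=e^{-C'/\varepsilon}$ this is at most $e^{-n}$. Differences of elements of $\mathcal C$ have rank at most $2k$. Hence, with $\alpha=B\delta$, we have $\|\mathcal AY\|\ge2\alpha\|Y\|$ on $\mathcal C$.

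**Local bounds.** Let $\Omega=\{F:\|E\|\le c_0\alpha\sigma_r\}$, with $c_0$ a small universal constant. Rotate $F\in\Omega$ to the form $F(x,W)=[F_1,VW]$ of A.1, and let $\Delta=F_1-U\Sigma^{1/2}$.

The last term in (4) has rank at most $r$ and norm at most $2\|E\|^2/\sigma_r$. Therefore
$$\alpha\|E\|\le\|\mathcal AE\|\le B\|E\|\quad\text{on }\Omega.$$
Also $WW^\top\preceq V^\top EV$ and $\|\Delta\|\le C\|E\|/\sqrt{\sigma_r}$. For the top block $\Delta_1$, the latter bound follows from $(\Sigma+x_{11})^{1/2}\Delta_1+\Delta_1\Sigma^{1/2}=x_{11}$.

Thus $F$ is within $C\|E\|^{1/2}$ of $\mathcal M$ in spectral norm, and $\|R\|_2\le B^2\|E\|+\zeta$. By (3) and (R1), $\|\nabla^2\mathcal L\|_2\le20\sigma_1$ on $\Omega$. Finally, $\|\nabla\mathcal L\|\le(B^2\|E\|+\zeta)\|F\|_2$. So along the segment of one step, $E$ changes by at most $C(\|E\|+\zeta)$.

**The run stays in $\Omega$.** Let $a=\|\mathcal AE\|$, $b=\zeta/\alpha$ and $\ell=\mathcal L-\frac14\|\xi\|^2$. On $\Omega$ we have $|\ell-a^2/4|\le ab/2$. While the run is in $\Omega$ and the loss is nonincreasing, it follows that
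$$a_t\le a_s+2b\qquad(s\le t).\tag{17}$$
Hence $\|E_t\|\le(B\|E_0\|+2b)/\alpha$. For $K\ge C\alpha^{-3}$, the next segment lies in $\Omega$. By induction the run stays in $\Omega$, and $\ell_{t+1}\le\ell_t-\frac\eta2\|\nabla\mathcal L(F_t)\|^2$.

**The rate.** Let $Z=[\Delta,VW/2]$. Then $FZ^\top+ZF^\top=E+\Delta\Delta^\top$ and $\|Z\|^2\le C\sqrt k\,\|E\|$. On $\Omega$ we have $\|\mathcal A(\Delta\Delta^\top)\|\le a/4$ and $\|E+\Delta\Delta^\top\|\le2\|E\|$. If $a>8b$, then
$$2\langle\nabla\mathcal L,Z\rangle=\langle\mathcal AE-\xi,\mathcal A(E+\Delta\Delta^\top)\rangle\ge\tfrac34a^2-2ab\ge\tfrac12a^2 .$$
In that case $\frac3{16}a^2\le\ell\le\frac5{16}a^2$, and so $\|\nabla\mathcal L\|^2\ge c\alpha\ell^{3/2}/\sqrt k$.

If $a_s>8b$ for all $s\le t$, then $\ell_s^{-1/2}$ grows by at least $c\alpha\eta/\sqrt k$ per step. This gives $a_t\le C\sqrt k/(\alpha\eta t)$. Otherwise (17) gives $a_t\le10b$. In both cases $\|E_t\|\le C\alpha^{-2}\big(\sqrt k/(\eta t)+\zeta\big)$. ∎

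## D Standard facts

**(F1) Łojasiewicz inequality** (see [12]). Let a real analytic $f$, on a Euclidean space or a sphere, equal $f_0$ on a compact set. Then $\|\nabla f\|\ge a|f-f_0|^\beta$ near that set, for some $a>0$ and $\beta\in[\frac12,1)$.

**(F2) Kinematic bound** ([17, Theorem I], applied to the PSD cone). A uniformly random subspace of $\mathbb S^\nu$ of dimension at most $\nu(\nu+1)/4-\nu^{3/2}$ contains a nonzero PSD matrix with probability at most $4e^{-\nu/8}$.

**(F3) Milnor's bound** [18]. A subset of $\mathbb R^\nu$ defined by polynomial equations of degree at most two has at most $3^\nu$ connected components.

**(F4) Hypercontractivity** [19]. A polynomial $J$ of degree at most $D$ in Gaussian variables satisfies $\|J\|_{L^4}\le3^{D/2}\|J\|_{L^2}$. By Hölder's inequality, $\|J\|_{L^2}\le3^D\|J\|_{L^1}$.

**(F5) Gaussian bounds** (see [20]). An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$. For a standard Gaussian map $b$ into $\mathbb R^\ell$ and a set $S$ of unit vectors, $\mathbb E\sup_S\|bx\|\le\sqrt\ell+\mathbb E\sup_S\langle g,x\rangle$, where $g$ is standard Gaussian. A standard Gaussian $G\in\mathbb S^\nu$ has $\mathbb E\|G\|_2\le C\sqrt\nu$.

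**(F6) Parametric transversality.** If $(x,b)\mapsto\Phi(x,b)$ is a smooth submersion, then for almost every $b$ the map $\Phi(\cdot,b)$ is transverse to a given submanifold.
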